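# Exact gain thresholds for consensus over ring digraphs with macro-vertices of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies consensus of double integrators over ring digraphs whose main cycle has unit weights and whose reverse arcs carry real, possibly negative, gains. For $m\ge2$ identical macro-vertices of size two, consensus is known to be attainable exactly when the common gain exceeds $-2+\sqrt2\cos(\pi/m)$. We obtain the necessary and sufficient bound on a common gain for every size $n\ge2$. For $n\ge3$ and $m\in\{2,4\}$, the bound is exactly $-1$. For every other fixed $m\ge3$, we determine it up to $o(1/n)$. We then allow arbitrary sizes and a separate gain on each reverse arc, provided that no macro-vertex mixes positive and negative gains. Every such ring of $N\ge24$ agents can attain consensus if all gains exceed $-2+\sqrt2\cos(2\pi/N)$, and this constant is optimal for even $N$. The results give formation laws for quadrotors modeled as double integrators.

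**Index Terms.** Consensus, formation, ring digraphs, antagonistic interactions

## I. INTRODUCTION

Formation flight of a swarm is often reduced to a consensus problem in which each vehicle measures only a few neighbors. Cyclic pursuit [2] is the simplest leaderless scheme of this kind. Negative gains are useful in such schemes because they move the consensus value outside the convex hull of the initial values. They can also destabilize the network. Admissible negative gains have been studied for cyclic pursuit [3], its hierarchical version [4], and other signed digraphs [5].

Ring digraphs arise when some reverse arcs are added to a directed cycle. For unit weights, their characteristic polynomials were expressed through Chebyshev polynomials in [6]. The curves containing their spectra were obtained in [7], [8].

The closest work is that of Dennisselvan, Kumar, and Mukherjee [1]. They placed one real gain $k$ in each of $m$ macro-vertices of size two and proved the sharp bound $k>-2+\sqrt2\cos(\pi/m)$. Their proof reduces the Laplacian to complex quadratics, so it needs identical macro-vertices of size two. They left larger and non-identical macro-vertices as an open problem. They also report an earlier study of single integrators with non-identical antagonistic weights, which we know only through their description.

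We address both parts of that problem.

1. For $m\ge2$ identical macro-vertices of any size with a common gain, the admissible gains form a half-line, and we characterize its endpoint (Theorem 3). Theorem 4 gives explicit values and asymptotics.
2. For $N\ge24$, the bound of [1], with $m$ replaced by $N/2$, remains sufficient for arbitrary sizes and non-identical gains, provided that signs are not mixed within a macro-vertex (Theorem 5). For even $N$, the ring of [1] is therefore a worst case in this class.

Two classical ideas are used. Following the direction of imaginary-axis crossings is standard for delay systems [10]. Trading modulus against phase around a loop underlies the secant criterion [11], [12]. Here both are made applicable by an identity for the modulus of the polynomial of a macro-vertex (Lemma 2).

*Notation:* We write $\iota=\sqrt{-1}$, $\bar z$ for the conjugate of $z$, and $\mathbb C_+$ for the open right half-plane. A polynomial is Hurwitz if all its zeros have negative real parts. The Chebyshev polynomials of the second kind are $U_j(\cos x)=\sin((j+1)x)/\sin x$, and $\operatorname{sinc}x=(\sin x)/x$.

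## II. PRELIMINARIES

The following is a weighted version of the topology in [8], in which the macro-vertices may differ.

**Definition 1.** A *weighted ring digraph* has vertices $1,\dots,N$, with $N\ge3$, divided into $m$ consecutive groups called *macro-vertices*. Vertex $i$ chases $i-1$ with weight $1$ and chases $i+1$ with *gain* $k_i\in\mathbb R$. Indices are taken modulo $N$, and $k_i=0$ if $i$ is the last vertex of its macro-vertex. The Laplacian is given by
$$(\mathcal Lx)_i=(x_i-x_{i-1})+k_i(x_i-x_{i+1}).$$
If all macro-vertices have size $n$ and all their reverse arcs have gain $k$, the ring is denoted by $\mathcal G_{m,n}(k)$.

**Definition 2.** The ring is *stable* if zero is a simple eigenvalue of $\mathcal L$ and the other eigenvalues $\mu_2,\dots,\mu_N$ lie in $\mathbb C_+$.

**Theorem 1** ([9]). *Let $\alpha,\beta>0$. The system $\ddot p=-\alpha\mathcal Lp-\beta\mathcal L\dot p$ reaches consensus from all initial states if and only if the ring is stable and*
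$$\frac{\beta^2}{\alpha}>\max_{2\le i\le N}\frac{(\operatorname{Im}\mu_i)^2}{|\mu_i|^2\operatorname{Re}\mu_i}.\tag{1}$$

The result in [9] concerns nonnegative weights. The form above is the Hurwitz test for the polynomials $s^2+\beta\mu_is+\alpha\mu_i$, so it also holds for signed weights.

The result to be extended is the following.

**Theorem 2** ([1]). *For $m\ge2$, the ring $\mathcal G_{m,2}(k)$ is stable if and only if $k>-2+\sqrt2\cos(\pi/m)$.*

## III. PROBLEM FORMULATION

As in [1], the attitude loop of each quadrotor is assumed fast enough for its position to be modeled by $\dot p_i=v_i$, $\dot v_i=u_i$. For a desired shape $\delta=(\delta_1,\dots,\delta_N)$, the control law in each coordinate is
$$u=-\alpha\mathcal L(p-\delta)-\beta\mathcal Lv.\tag{2}$$
By Theorem 1, suitable $\alpha,\beta$ exist exactly when the ring is stable.

**Problem.** Find the gains for which the ring is stable when its macro-vertices have arbitrary, and possibly different, sizes.

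## IV. MAIN RESULTS

We first study a single macro-vertex. We then treat identical and non-identical macro-vertices, and finally return to formations.

### A. The polynomial of a macro-vertex

Number the vertices of a macro-vertex of size $n$ backwards, starting from its last vertex. Let $-r_j$ be the gain of the reverse arc from vertex $j+1$ to vertex $j$ in this numbering. Define
$$P_0=1,\qquad P_1=s+1,\qquad P_{j+1}=(s+1-r_j)P_j+r_jP_{j-1}.$$
Then $P:=P_n$ equals $\det(sI+T)$, where $T$ is the tridiagonal block of the macro-vertex, and $P(0)=1$. The differences $d_j=P_j-P_{j-1}$ satisfy
$$d_1=s,\qquad d_{j+1}=sP_j-r_jd_j.\tag{3}$$
For unit weights, part (a) of the next lemma is due to [6].

**Lemma 1.**

*(a) If $P^{(\ell)}$ is the polynomial of the $\ell$-th macro-vertex, then*
$$\chi(s):=\det(sI+\mathcal L)=\prod_{\ell=1}^mP^{(\ell)}(s)-1.$$

*(b) If the gains of a macro-vertex are nonnegative, then $P(s)=\prod_{j=1}^n(1+s/\lambda_j)$ with all $\lambda_j>0$.*

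*(c) Suppose that all $r_j\in[0,1)$. For $\operatorname{Re}s\ge0$, put*
$$w_1=0,\qquad h_j=s+1-r_j+w_j,\qquad w_{j+1}=r_j/h_j.$$
*Then $\operatorname{Re}w_j\ge0$, $\operatorname{Re}h_j\ge1-r_j$, and*
$$d_{j+1}=h_jd_j,\qquad sP_{j-1}=(1+w_j)d_j,\qquad \frac{P_j}{P_{j-1}}=1+\frac{s}{1+w_j}.\tag{4}$$
*In particular, $P$ is Hurwitz and $P'(0)>0$.*

*Proof.* (a) Without the term $-1$ in position $(1,N)$, the matrix $sI+\mathcal L$ is block lower triangular. The minor of that position is triangular with diagonal entries $-1$, so its cofactor is $1$.

(b) Let $M$ be upper bidiagonal, with unit diagonal and superdiagonal entries $\sqrt{k_i}$. The tridiagonal matrices $T$ and $MM^T$ have the same diagonal and the same products of opposite off-diagonal entries. Hence they have the same spectrum, and $MM^T$ is positive definite with determinant one.

(c) The inequalities follow by induction. If $sP_{j-1}=(1+w_j)d_j$, then $sP_j=(1+w_j+s)d_j$. Equation (3) now gives $d_{j+1}=h_jd_j$ and $sP_j=(1+w_{j+1})d_{j+1}$. This proves (4). No ratio $P_j/P_{j-1}$ vanishes, and $P'(0)=\sum_j(1+w_j(0))^{-1}>0$. ∎

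For arbitrary real $r_j$, define
$$\nu_n=1,\qquad \nu_j=1-r_j\nu_{j+1},\qquad c_j=2\nu_j-1.$$

**Lemma 2.** *Let $s=\iota\omega$. Put $B_n=|P|^2$ and $B_{j-1}=|P_{j-1}|^2+2\nu_j\operatorname{Re}(d_j\bar P_{j-1})$ for $1\le j\le n$. Then $B_0=1$ and $B_j-B_{j-1}=c_j|d_j|^2$. Consequently,*
$$|P(\iota\omega)|^2-1=\sum_{j=1}^nc_j|d_j|^2.\tag{5}$$

*Proof.* Let $E_j=\operatorname{Re}(d_j\bar P_j)$. By (3), $\operatorname{Re}(d_{j+1}\bar P_j)=-r_jE_j$. Hence
$$B_j=|P_j|^2-2(1-\nu_j)E_j,$$
and this also holds for $j=n$. Substituting $P_{j-1}=P_j-d_j$ in the definition gives
$$B_{j-1}=|P_j|^2-2E_j+|d_j|^2+2\nu_j(E_j-|d_j|^2).$$
Subtraction proves the claim. ∎

### B. Identical macro-vertices

Consider $\mathcal G_{m,n}(k)$ with $n\ge2$, and write $r=-k$ and $a=s+1-r$. Let
$$Q_{-1}=0,\qquad Q_0=1,\qquad Q_{j+1}=aQ_j+rQ_{j-1}.$$
Then $d_j=sQ_{j-1}$ and $P=Q_n+rQ_{n-1}$. If the roots $z_1,z_2$ of $z^2-az-r$ are distinct, then
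$$Q_j=\frac{z_1^{j+1}-z_2^{j+1}}{z_1-z_2}.\tag{6}$$

The central fact is that nonzero roots of $\chi=P^m-1$ cross the imaginary axis in only one direction. Below, $P_s$ and $P_r$ denote partial derivatives of $P$.

**Lemma 3.** *Let $0<r\le2$, $\omega>0$, and $|P(\iota\omega)|=1$. Then $\operatorname{Re}(P_r\bar P_s)<0$ at $s=\iota\omega$. Thus, with $\zeta=P(\iota\omega)$ held fixed, $\iota\omega$ is a simple root of $P=\zeta$, and it crosses into $\mathbb C_+$ with positive speed as $r$ increases.*

*Proof.* Put $\Delta=a^2+4r$, $X=nQ_n$, and $Y=(n+1)rQ_{n-1}$. Differentiating (6) gives the polynomial identities
$$\Delta\,\partial_aQ_n=naQ_n+2(n+1)rQ_{n-1},\qquad \Delta\,\partial_aQ_{n-1}=2nQ_n-(n+1)aQ_{n-1}.$$
As a polynomial in $(a,r)$, $Q_j$ is weighted homogeneous, with $a\,\partial_aQ_j+2r\,\partial_rQ_j=jQ_j$. In the variables $(s,r)$, these identities yield
$$\Delta P_s=(1+r)(X+Y)+s(X-Y)=:Z,\qquad 2rP_r=X+Y-(s+1+r)P_s.$$
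At $s=\iota\omega$, we have $\Delta=(1+r)^2-\omega^2+2\iota(1-r)\omega$ and
$$-2r|\Delta|^2\operatorname{Re}(P_r\bar P_s)=(1+r)|Z|^2-\operatorname{Re}\big(\Delta(X+Y)\bar Z\big).$$
Expanding the right side gives
$$-r|\Delta|^2\operatorname{Re}(P_r\bar P_s)=2\omega^2\big(r|X|^2+|Y|^2\big)-\omega\big[(1+r)^2+\omega^2\big]\operatorname{Im}(X\bar Y).\tag{7}$$
It suffices to show that the right side of (7) is positive.

Write $Q_n\bar Q_{n-1}=R+\iota J$ and $\Sigma=\sum_{j=0}^{n-1}|Q_j|^2$. Iterating $Q_{j+1}\bar Q_j=a|Q_j|^2+rQ_{j-1}\bar Q_j$ gives
$$R=(1-r)\sum_{j=0}^{n-1}r^{n-1-j}|Q_j|^2,\qquad J=\omega\sum_{j=0}^{n-1}(-r)^{n-1-j}|Q_j|^2.$$
Since $(1+r)c_j=1-r+2r(-r)^{n-j}$, identity (5) becomes
$$(1+r)(|P|^2-1)=(1-r)\omega^2\Sigma+2r\omega J.$$
The hypothesis $|P|=1$ therefore means that $2rJ=(r-1)\omega\Sigma$.

*Case 1: $r\le1$.* Then $J\le0$, so $\operatorname{Im}(X\bar Y)\le0$. By the recurrence, $Q_n$ and $Q_{n-1}$ cannot both vanish. Hence (7) is positive.

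*Case 2: $1<r\le2$.* We first show that $\omega<2\sqrt r$. The ratios $q_j=P_j/P_{j-1}$ obey $q_1=1+\iota\omega$ and $q_{j+1}=a+r/q_j$. If $\omega\ge2\sqrt r$, induction gives $\operatorname{Im}q_j\ge\sqrt r$. Then $|P|\ge r^{n/2}>1$, a contradiction.

Next, $|R|\ge(r-1)\Sigma$, so $0<J\le\omega|R|/(2r)$. Hence $0<\operatorname{Im}(X\bar Y)\le\omega|XY|/(2r)$. Since $r|X|^2+|Y|^2\ge2\sqrt r|XY|$, the right side of (7) is at least
$$\frac{\omega^2|XY|}{2r}\Big[8r^{3/2}-(1+r)^2-\omega^2\Big].$$
Here $\omega^2<4r^{3/2}$. Also $(1+r)^2\le4r^{3/2}$, because the concave function $2r^{3/4}-1-r$ is nonnegative at $r=1$ and $r=2$. The bracket is thus positive.

In both cases, the root moves with $\operatorname{Re}(ds/dr)=-\operatorname{Re}(P_r/P_s)>0$. ∎

**Theorem 3.** *Let $m,n\ge2$. There is a largest real gain $k_{m,n}$ for which*
$$P(\iota\omega)^m=1\tag{8}$$
*has a solution $\omega>0$, and $-n/(n-1)\le k_{m,n}<0$. The ring $\mathcal G_{m,n}(k)$ is stable if and only if $k>k_{m,n}$.*

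*Proof.* Stability means that the monic polynomial $\chi(s)/s$ is Hurwitz. For $k\ge0$, Lemma 1(b) gives $P'(0)>0$, and $|P(s)|>1$ for $\operatorname{Re}s\ge0$, $s\ne0$. The ring is then stable.

Put $\hat r=n/(n-1)\le2$. For $r\ge\hat r$ the ring is not stable, since $\operatorname{tr}\mathcal L=m(n-(n-1)r)\le0$. Stability is an open condition, so there is a least $r^*\in(0,\hat r]$ at which it fails.

For $0<r<\hat r$, the root at the origin is simple. Indeed, $Q_{j-1}=(1-(-r)^j)/(1+r)$ at $s=0$, so
$$(1+r)P'(0)=n+\frac{r\,(1-(-r)^n)}{1+r}.$$
For $n=2$, this equals $2+r-r^2>0$. For $n\ge3$, it is positive because $r^n<\hat r^n\le4$.

Thus, for $r\in(0,\hat r)$, zeros of $\chi(s)/s$ can meet the imaginary axis only at points $\pm\iota\omega$ satisfying (8). By Lemma 3 and conjugation, each such zero crosses from left to right. The number of zeros in $\mathbb C_+$ is therefore nondecreasing in $r$, and it is positive on $(r^*,\hat r)$. Hence the ring is stable exactly for $r<r^*$.

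It remains to solve (8) at $r^*$. There, $\chi(s)/s$ has a zero on the axis and none in $\mathbb C_+$. If $r^*<\hat r$, this zero is not the origin. If $r^*=\hat r$, the zeros sum to zero, so all of them lie on the axis. They include the zeros of $P-e^{2\pi\iota/m}$, which are nonzero. Thus $k_{m,n}=-r^*$. ∎

**Remark 1.** For $n=2$, the equation $P(\iota\omega)=e^{2\pi\iota l/m}$ gives $\omega=\sqrt2\sin(\pi l/m)$ and $k=-2+\sqrt2\cos(\pi l/m)$, where $1\le l<m$. The largest gain occurs at $l=1$, which recovers Theorem 2. In general, $k_{m,n}$ is the largest real zero of an integer polynomial in $k$, namely the resultant of $\chi(s)/s$ and $\chi(-s)/s$.

**Corollary 1.** *The limit $k_{\infty,n}=\lim_{m\to\infty}k_{m,n}$ exists and equals $\sup_mk_{m,n}$. If $k>k_{\infty,n}$, then $|P(s)|>1$ for $\operatorname{Re}s\ge0$, $s\neq0$. Consequently, a ring is stable if each of its macro-vertices has a size $n_\ell\ge2$ and a single gain of its own exceeding $k_{\infty,n_\ell}$.*

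*Proof.* Fix $m_0$ and a gain slightly below $k_{m_0,n}$. By Lemma 3, the open set $P(\mathbb C_+)$ meets the unit circle. It then contains an $m$-th root of unity for all large $m$. Hence $\liminf_mk_{m,n}\ge k_{m_0,n}$, which proves the first claim.

For $k>k_{\infty,n}$, the set $P(\mathbb C_+)$ is open, connected, and unbounded, and it contains no root of unity. It therefore lies outside the closed unit disc. Suppose that $|P(\iota\omega)|=1$ for some $\omega>0$. Then $k<0$ by Lemma 1(b), and Lemma 3 contradicts the preceding conclusion at a slightly smaller gain. This proves the second claim. The last claim follows from Lemma 1(a), since each factor has a positive derivative at zero. ∎

### C. Evaluation of the threshold

Let $0<r<1$. For $\phi\in[0,\pi/2)$, define $\rho\ge1$ and $\omega$ by
$$(\rho-r/\rho)\cos\phi=1-r,\qquad \omega=(\rho+r/\rho)\sin\phi.$$
The map $\phi\mapsto\omega$ is an increasing bijection onto $[0,\infty)$. At $s=\iota\omega$, the roots in (6) are $z_1=\rho e^{\iota\phi}$ and $z_2=-(r/\rho)e^{-\iota\phi}$. Put
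$$\xi_1=\frac{(1-r)^2}{\cos^2\phi},\qquad \xi_2=4r\cos^2\phi,\qquad A_0=\frac{1-r}{1+r}\sum_{j=1}^n(1-r^{2j}).$$

**Lemma 4.** *We have $|P(\iota\omega)|^2-1=\omega^2H/(\xi_1+\xi_2)$, where*
$$H=A+\frac{\xi_2}{(1-r)^2+\xi_2}\Big[1-(-r)^n\big(U_n(\cos2\phi)+rU_{n-1}(\cos2\phi)\big)\Big].\tag{9}$$
*The term $A$ is continuous and strictly increasing in $\phi$, equals $A_0$ at $\phi=0$, and satisfies $A\le\rho^{2n}A_0/\cos^2\phi$.*

*Proof.* Let $F_1=(1-ry)^2-\xi_1y$ and $F_2=(1-ry)^2+\xi_2y$. Summing the four geometric series that arise from (6) gives
$$\sum_{j\ge0}|Q_j|^2y^j=\frac{1-r^2y^2}{\prod_{i,l=1}^2(1-z_i\bar z_ly)}=\frac{1-r^2y^2}{F_1F_2}.$$
Also, $c_{n-i}$ is the coefficient of $y^i$ in $(1-ry)/((1-y)(1+ry))$. By (5), $(|P|^2-1)/\omega^2$ is therefore the coefficient of $y^{n-1}$ in
$$\frac{(1-ry)^2}{(1-y)F_1F_2}=\frac1{(\xi_1+\xi_2)(1-y)}\Big(\frac{\xi_1}{F_1}+\frac{\xi_2}{F_2}\Big).$$
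The generating function of the $U_j$ now gives $H=A+\xi_2\sum_{j=0}^{n-1}r^jU_j(-\cos2\phi)$, with
$$A=\xi_1\sum_{j=0}^{n-1}r^jU_j\Big(1+\frac{\xi_1}{2r}\Big)=\xi_1\sum_{\substack{i,j\ge0\\ i+j<n}}\rho^{2i}(r/\rho)^{2j}.$$
The first form of $A$ shows its monotonicity. The second gives its initial value and its upper bound. Finally, (9) follows from
$$\sum_{j=0}^{n-1}r^jU_j(x)=\frac{1-r^nU_n(x)+r^{n+1}U_{n-1}(x)}{1-2rx+r^2}.\qquad∎$$

**Theorem 4.**

*(a) For every $n\ge3$, $k_{2,n}=k_{4,n}=-1$.*

*(b) For even $n$, the number $-k_{\infty,n}$ is the unique zero in $(0,1)$ of*
$$f_n(r)=\Big(\frac1r-r\Big)\sum_{j=1}^n(1-r^{2j})+4\big[1-r^n(n+1+nr)\big].$$

*(c) For fixed $m\ge3$ with $m\ne4$, as $n\to\infty$,*
$$k_{m,n}=-1+\frac{\ln n-\ln\ln n+\ln(4\sigma)+o(1)}{n},\qquad \sigma=\max_{l=1,2,\dots}\,(-1)^n\operatorname{sinc}\frac{4\pi l}{m}.$$
*Here $\sigma\in(0,1)$ depends only on $m$ and the parity of $n$.*

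*Proof.* (a) Let $r=1$. With the $U_j$ evaluated at $\omega/2$,
$$P(\iota\omega)=\iota^nU_n+\iota^{n-1}U_{n-1},\qquad U_n^2-\omega U_nU_{n-1}+U_{n-1}^2=1.$$
Hence $|P(\iota\omega)|=1$ whenever $P(\iota\omega)$ lies on a coordinate axis. So $P-t\zeta$ has no imaginary zero when $\zeta^4=1$ and $0\le t<1$.

Since $P$ is Hurwitz for $0\le r<1$, continuity in $r$ and then in $t$ shows that all these polynomials are Hurwitz. Thus $P^4-1$ has no zero in $\mathbb C_+$ at $r=1$. The proof of Theorem 3 gives $r^*\ge1$ for $m=2,4$.

One of $n$ and $n-1$ is odd and at least $3$, so the corresponding $U_j$ has a positive zero. At that zero, $P(\iota\omega)=\pm1$. Hence $r^*\le1$.

(b) On $(0,1)$, $f_n$ decreases strictly from $+\infty$ to $-8n$. At $\phi=0$, we have $H=rf_n(r)/(1+r)^2$.

Suppose that $f_n(r)\ge0$ and $\phi>0$. Since $n$ is even and $|U_j|\le j+1$ on $[-1,1]$, the bracket in (9) is smallest at $\phi=0$. Its positive prefactor is largest there. If the bracket is nonnegative at $\phi=0$, then $H>0$. Otherwise, $H>H|_{\phi=0}\ge0$. In either case, (8) has no solution.

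If $f_n(r)<0$, then $|P(\iota\omega)|<1$ for small $\omega>0$, so $-r\le k_{\infty,n}$ by Corollary 1. The two conclusions prove (b).

(c) Since $\sin(4\pi/m)\ne0$, the terms $l=1$ and $l=m-1$ have opposite signs. Hence $0<\sigma<1$. Fix the parity of $n$, and put
$$r=1-\tau/n,\qquad \tau=\ln n-\ln\ln n+b,\qquad b\in I=[\ln(4\sigma)-1,\,2],\qquad t=n\phi.$$
All the estimates below are uniform in $b\in I$. We have $nr^n/\tau\to e^{-b}$ and $A_0/\tau\to1/2$. Moreover,
$$\Big|U_n(\cos2\phi)+rU_{n-1}(\cos2\phi)-\frac{\sin((2n+1)\phi)}{\sin\phi}\Big|=(1-r)|U_{n-1}(\cos2\phi)|\le\tau.$$
Therefore, uniformly in $\phi$,
$$H/\tau\ge\tfrac12-e^{-b}\min\{2,\pi/(2t)\}-o(1).\tag{10}$$

At $b=2$ and for large $n$, (10) gives $|P(\iota\omega)|>1$ for all $\omega>0$. Since $P$ is Hurwitz, the maximum principle for $1/P$ shows that the ring is stable. By Theorem 3, the threshold corresponds to some $b<2$.

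Inequality (10) also shows that $H=0$ forces $t\le t_0$, where $t_0$ is a constant that we may enlarge freely. For $t\le t_0$, we have $0\le\rho-1\le(1-r)(\sec\phi-1)=O(\tau/n^3)$. Thus $\rho^n\to1$ and $A/A_0\to1$. Uniformly on this range,
$$\frac H\tau=\frac12-2e^{-b}(-1)^n\operatorname{sinc}(2t)+o(1),\tag{11}$$
$$P=\frac{z_1^n(z_1+r)-z_2^n(z_2+r)}{z_1-z_2}=e^{\iota t}+o(1).$$
The continuous argument of $P(\iota\omega)$, starting from zero, is therefore $t+o(1)$. It is strictly increasing because $P$ is Hurwitz.

A solution of (8) with $b\in I$ thus has $H=0$ and $t=2\pi l/m+o(1)$ for an integer $l\ge1$. By (11), $b\le\ln(4\sigma)+o(1)$.

Conversely, let $l$ attain $\sigma$, and take $t_0>2\pi l/m$. The frequency at which the argument equals $2\pi l/m$ depends continuously on $b$. Fix a small $\varepsilon>0$. By (11), for large $n$, the values of $H$ at this frequency have opposite signs at $b=\ln(4\sigma)\pm\varepsilon$. So (8) has a solution for some $b$ between these values, and Theorem 3 completes the proof. ∎

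### D. Non-identical macro-vertices

We now let both the sizes and the individual gains vary. Put
$$\theta=\frac{2\pi}{\max\{N,24\}},\qquad \kappa=2-\sqrt2\cos\theta,\qquad \omega_*=\sqrt2\sin\theta.$$

**Theorem 5.** *Consider a weighted ring digraph on $N$ vertices, with any number of macro-vertices of any sizes. Suppose that no macro-vertex contains both a positive and a negative gain. If*
$$k_i>-2+\sqrt2\cos\frac{2\pi}{\max\{N,24\}}\qquad\text{for all } i,\tag{12}$$
*then the ring is stable. For every even $N\ge24$, the statement becomes false if equality is allowed in (12).*

The proof rests on an inequality that can be summed around the ring.

**Lemma 5.** *Let the gains of a macro-vertex of size $n$ be all nonnegative or all in $(-\kappa,0]$. For each $\omega>0$, the number $P(\iota\omega)$ has an argument $\Phi>0$ such that:*

*(i) if $\omega\ge\omega_*$, then $|P(\iota\omega)|>1$;*

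*(ii) if $\omega<\omega_*$, then $\ln|P(\iota\omega)|>\theta\omega^2(\Phi-n\theta)$.*

*Proof.* For nonnegative gains, use Lemma 1(b), and put $\varphi_j=\arctan(\omega/\lambda_j)$ and $\Phi=\sum_j\varphi_j$. Then $\ln|P|=\sum_j\ln\sec\varphi_j>0$, which gives (i). Part (ii) holds term by term. This is clear if $\varphi_j\le\theta$. Otherwise, use $\ln\sec\varphi_j\ge\varphi_j^2/2\ge2\theta(\varphi_j-\theta)$ and $\omega^2<2$.

Now let $0\le r_j<\kappa$, and put $\eta=1-\kappa$ and $s=\iota\omega$. Since $\theta\le\pi/12$,
$$\omega_*\le\frac{\sqrt3-1}2\le\eta,\qquad \omega_*^2<0.134,\qquad \kappa<0.634,\qquad \eta^2+\omega_*^2=2\kappa-1.$$

*Step 1: An invariant sector.* The convex cone $\mathcal S=\{z:\eta|\operatorname{Im}z|\le\omega\operatorname{Re}z\}$ contains $1-r_j+\iota\omega$. It is closed under inversion of its nonzero elements. By induction, $w_j,h_j\in\mathcal S$. Also $|w_j|\le\kappa/\eta\le\sqrt3$.

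If $\omega\le\eta$, any two elements of $\mathcal S$ make an angle of at most $\pi/2$. Hence
$$|h_j|^2\ge(1-r_j)^2+\omega^2.\tag{13}$$
If $\omega>\eta$, then $\omega\operatorname{Re}h_j+\eta\operatorname{Im}h_j\ge2\eta\omega$, and the Cauchy–Schwarz inequality gives $|h_j|^2\ge2\eta^2$. Together, these bounds give
$$|h_j|^2\ge2\kappa-1>2r_j-1\qquad\text{for }\omega\ge\omega_*.\tag{14}$$
By (4), we may take $\Phi=\sum_j\varphi_j$, where
$$\varphi_j=\arg\frac{P_j}{P_{j-1}}=\int_0^\omega\operatorname{Re}\frac{1}{1+w_j+\iota t}\,dt\in\Big(0,\frac{\omega}{1+\operatorname{Re}w_j}\Big].\tag{15}$$

*Step 2: Pairs and singletons.* We have $0<\nu_j\le1$, $c_j\le 1$, $c_n=1$, and $c_j=1-r_j(1+c_{j+1})$. Call $j$ *low* if $c_j<0.1$. A low index satisfies $j<n$ and $r_j(1+c_{j+1})>0.9$. Hence $r_j>0.45$ and $c_{j+1}>0.4$, so $j+1$ is not low.

Partition $\{1,\dots,n\}$ into the pairs $\{j,j+1\}$ with $j$ low and the remaining singletons. The group starting at $j$ contributes $G_j|d_j|^2$ to (5). For a singleton, $G_j=c_j\ge0.1$. For a pair,
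$$G_j=1-r_j-c_{j+1}(r_j-|h_j|^2)\ge\min\{1-r_j,\ |h_j|^2+1-2r_j\}.\tag{16}$$
If $\omega\ge\omega_*$, then every $G_j$ is positive by (14). Since no $d_j$ vanishes, this proves (i).

*Step 3: Reduction of (ii) to one group.* Let $\omega<\omega_*$, and put $x=\operatorname{Re}w_j$, so that $|\operatorname{Im}w_j|\le x$. By (4), $B_{j-1}=D_j|d_j|^2/\omega^2$, where
$$D_j=|1+w_j|^2+2\nu_j\omega\operatorname{Im}w_j.$$
The last term has modulus at most $0.74x$, so $1\le D_j\le1+2.74x+|w_j|^2$. Using $|w_j|\le\sqrt3$ and $|w_j|^2\le2x^2$, we get
$$1\le D_j\le\min\{9,\ (1+x)(1+2x)\}.\tag{17}$$
In particular, all $B_j$ are positive. By Lemma 2, $2\ln|P|$ is the sum of $\ln(1+\omega^2G_j/D_j)$ over the groups. It therefore suffices to prove, for each group $g$ with first index $j$, that
$$\ln\Big(1+\frac{\omega^2G_j}{D_j}\Big)>2\theta\omega^2\sum_{i\in g}(\varphi_i-\theta).\tag{18}$$
We will use $\ln(1+y)\ge0.9y$ for $0\le y\le0.1$.

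*Step 4: Singletons.* The left side of (18) is at least $0.09\,\omega^2/D_j$, so we may assume that $\varphi_j>\theta$. By (15), (17), and $\omega<\sqrt2\,\theta$,
$$D_j(\varphi_j-\theta)\le\theta(\sqrt2-1-x)(1+2x)\le(\sqrt2-1)\theta.$$
Since $2(\sqrt2-1)\theta^2<0.06$, the right side of (18) is below $0.06\,\omega^2/D_j$.

*Step 5: Pairs.* Write $r=r_j$ and $w=w_j$. We compare the pair with a macro-vertex of size two, whose polynomial is
$$\Pi=1+(2-r)s+s^2=|\Pi|e^{\iota\psi}.$$
Here $0<\psi<\pi/4$, because $(2-r)\omega<1-\omega^2$. Put $\epsilon=\omega_*^2-\omega^2>0$ and $\Gamma=(2-r)^2-2+\omega^2$. Then
$$|\Pi|^2=1+\omega^2\Gamma,\qquad |\Pi|\cos\psi=\cos2\theta+\epsilon,\qquad \Gamma>-\epsilon.\tag{19}$$
Since $r>0.45$, we have $1-r-\Gamma=r-(1-r)^2-\omega^2>0$. Thus $\Gamma<0.55$, and (13) and (16) give $G_j\ge\Gamma$.

For the phase, (4) yields
$$\frac{P_{j+1}}{P_{j-1}\Pi}=1-\frac{w}{1+w}\cdot\frac{\iota\omega(1-r+\iota\omega)}{\Pi}.$$
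The factor $w/(1+w)$ lies in $\mathcal S$, whose half-angle is at most $\pi/4$. Both $\psi$ and $\arg(1-r+\iota\omega)$ lie in $(0,\pi/4]$. The subtracted term is therefore zero or has argument in $[0,\pi]$, so the left side has nonpositive imaginary part. Its argument $\varphi_j+\varphi_{j+1}-\psi$ lies in $(-\pi,\pi)$ by (15). Hence $\varphi_j+\varphi_{j+1}\le\psi$.

It remains to prove that
$$\ln(1+\omega^2\Gamma/D_j)>2\theta\omega^2(\psi-2\theta).\tag{20}$$

*Case 1: $\Gamma<0$.* By (19), $\cos\psi>\cos2\theta+\epsilon$. Hence $\psi<2\theta$ and
$$\epsilon<(2\theta-\psi)\sin2\theta\le2\theta(2\theta-\psi)\cos\theta.$$
Also $\omega^2\epsilon\le\omega_*^4/4=\sin^4\theta\le1-\cos\theta$. Since $D_j\ge1$, the left side of (20) exceeds
$$\ln(1-\omega^2\epsilon)\ge-\frac{\omega^2\epsilon}{\cos\theta}>2\theta\omega^2(\psi-2\theta).$$

*Case 2: $\Gamma\ge0$.* We may assume that $\psi\ge2\theta$. By (19) and the convexity of $\ln\sec$,
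$$\tfrac12\omega^2\Gamma\ge\ln|\Pi|>\ln\frac{\cos2\theta}{\cos\psi}\ge2\theta(\psi-2\theta).$$
The right side of (20) is thus less than $\omega^4\Gamma/2\le0.067\,\omega^2\Gamma$. By (17), the left side is at least $0.1\,\omega^2\Gamma$. ∎

*Proof of Theorem 5.* By Lemma 1, $\chi'(0)=\sum_\ell (P^{(\ell)})'(0)>0$. Suppose that $\chi(\iota\omega)=0$ for some $\omega>0$, so that $\prod_\ell P^{(\ell)}(\iota\omega)=1$. Lemma 5(i) forces $\omega<\omega_*$. The arguments $\Phi_\ell$ are positive and sum to a multiple of $2\pi$, so $\sum_\ell\Phi_\ell\ge2\pi\ge N\theta$. Summing Lemma 5(ii) gives the contradiction
$$0=\sum_\ell\ln|P^{(\ell)}(\iota\omega)|>\theta\omega^2\Big(\sum_\ell\Phi_\ell-N\theta\Big)\ge0.$$

Thus $\chi(s)/s$ has no zero on the imaginary axis. The same holds when all gains are multiplied by any $t\in[0,1]$. At $t=0$, we have $\chi=(1+s)^N-1$, and the ring is stable. By continuity of the zeros, it is stable at $t=1$.

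For even $N\ge24$, the ring $\mathcal G_{N/2,2}(-\kappa)$ has $P(\iota\omega_*)=e^{2\iota\theta}$. Hence $\chi(\iota\omega_*)=0$, and this ring is not stable. ∎

**Remark 2.** Theorem 5 allows as many as $N-1$ of $2N-1$ arcs to be antagonistic, each with its own weight. The topology of [1] has $N/2$ such arcs out of $3N/2$, all with the same weight.

**Remark 3.** Some restriction on $N$ is needed for the bound $-2+\sqrt2\cos(2\pi/N)$. For $N=6$, it would admit $\mathcal G_{2,3}(-1)$, which is not stable by Theorem 4(a). We do not claim that $24$ is the least possible value.

The sign condition cannot simply be dropped either. A macro-vertex of size four with gains $(K,-\varepsilon,K)$ has $P'(0)=4+2K-\varepsilon(1+K)^2$. For any $\varepsilon>0$, this is negative when $K$ is large. Then $P(s)=1$ has a positive root, and every ring of such macro-vertices is unstable.

### E. Application to a swarm of quadrotors

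The next result extends the final-velocity formula of [1], by the same conservation argument.

**Corollary 2.** *Let the ring be stable, for instance by Theorem 3, Corollary 1, or Theorem 5, and let $\alpha,\beta>0$ satisfy (1). In the double-integrator model, the law (2) gives $p_i-p_j\to\delta_i-\delta_j$ and*
$$v_i\to v_f=\frac{\sum_{j=1}^N\gamma_jv_j(0)}{\sum_{j=1}^N\gamma_j},\qquad\text{where }\gamma_1=1,\quad\gamma_{j+1}=1+k_j\gamma_j.$$

*Proof.* Apply Theorem 1 to $p-\delta$. Since $k_N=0$, the recursion for $\gamma$ holds cyclically, and
$$(\gamma^T\mathcal L)_j=(\gamma_j-k_{j-1}\gamma_{j-1})-(\gamma_{j+1}-k_j\gamma_j)=0.$$
Hence $\gamma^Tv$ is constant. The sum of the $\gamma_j$ is nonzero because the zero eigenvalue is simple. ∎

## V. EXAMPLES

**Example 1.** For $n=3$, we have $P=s^3+(3+2k)s^2+(3+2k+k^2)s+1$, and
$$\frac{|P(\iota\omega)|^2-1}{\omega^2}=\Big(\omega^2+k^2+4k+\frac32\Big)^2+\frac{(3+2k)(1-6k-8k^2)}4.$$
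On $[-1,0]$, the last term changes sign only at $k=-(3+\sqrt{17})/8$. Near that gain, the square vanishes at $\omega\approx1.13$. Theorem 3 and Corollary 1 identify this gain as $k_{\infty,3}$. Together with Theorem 4(b), this gives the following values.

| $n$ | $2$ | $3$ | $4$ | $6$ |
|---|---|---|---|---|
| $k_{\infty,n}$ | $\sqrt2-2\approx-0.586$ | $-\frac{3+\sqrt{17}}8\approx-0.890$ | $\approx-0.678$ | $\approx-0.733$ |

The threshold is therefore not monotone in the size of the macro-vertices.

**Example 2.** Consider $24$ agents with a common gain $k$. Twelve macro-vertices of size two are stable exactly for $k>-(3-\sqrt3)/2\approx-0.634$. Four macro-vertices of size six are stable exactly for $k>-1$. If the gains are instead chosen independently in $[-0.63,0]$, Theorem 5 guarantees stability for every division of the agents into macro-vertices.

## VI. CONCLUSION

For rings of at least two identical macro-vertices with a common gain, we proved that stability is governed by a single threshold for every size. We characterized this threshold and evaluated it exactly or asymptotically in several regimes. For non-identical macro-vertices without mixed signs, we showed that the bound known for size two is the exact worst-case bound for every even $N\ge24$. For odd $N$ and for $N<24$, condition (12) is only proved to be sufficient. The exact worst case for these $N$, and sharp bounds for mixed signs within a macro-vertex, remain open.

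## REFERENCES

[1] S. A. Dennisselvan, S. R. Kumar, and D. Mukherjee, "Consensus-based formation of a swarm of quadrotors interacting over ring digraphs," arXiv:2512.15225, 2025.

[2] J. A. Marshall, M. E. Broucke, and B. A. Francis, "Formations of vehicles in cyclic pursuit," *IEEE Trans. Autom. Control*, vol. 49, no. 11, pp. 1963–1974, 2004.

[3] A. Sinha and D. Ghose, "Generalization of linear cyclic pursuit with application to rendezvous of multiple autonomous agents," *IEEE Trans. Autom. Control*, vol. 51, no. 11, pp. 1819–1824, 2006.

[4] D. Mukherjee and D. Ghose, "Generalized hierarchical cyclic pursuit," *Automatica*, vol. 71, pp. 318–323, 2016.

[5] S. Ahmadizadeh, I. Shames, S. Martin, and D. Nešić, "On eigenvalues of Laplacian matrix for a class of directed signed graphs," *Linear Algebra Appl.*, vol. 523, pp. 281–306, 2017, and its corrigendum.

[6] R. Agaev and P. Chebotarev, "Which digraphs with ring structure are essentially cyclic?" *Adv. Appl. Math.*, vol. 45, pp. 232–251, 2010.

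[7] S. Parsegov and P. Chebotarev, "Second-order agents on ring digraphs," arXiv:1811.09306, 2018.

[8] S. E. Parsegov, P. Y. Chebotarev, P. S. Shcherbakov, and F. M. Ibáñez, "Hierarchical cyclic pursuit: Algebraic curves containing the Laplacian spectra," *IEEE Trans. Control Netw. Syst.*, 2023.

[9] W. Yu, G. Chen, and M. Cao, "Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems," *Automatica*, vol. 46, no. 6, pp. 1089–1095, 2010.

[10] K. Walton and J. E. Marshall, "Direct method for TDS stability analysis," *IEE Proc. D*, vol. 134, no. 2, pp. 101–107, 1987.

[11] E. D. Sontag, "Passivity gains and the 'secant condition' for stability," *Syst. Control Lett.*, vol. 55, no. 3, pp. 177–183, 2006.

[12] R. Pates, "A generalisation of the secant criterion," arXiv:2305.02088, 2023.
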